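# On Nearest-Neighbor Decoding over Time-Varying Gaussian ISI Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies nearest-neighbor decoding over a Gaussian intersymbol interference (ISI) channel whose $k+1$ taps vary, in an unknown manner, inside known intervals of centres $c_i$ and radii $r_i$. The decoder is tuned to the centres. The rates previously obtained from this metric saturate as the power $P$ grows. We determine the growth of the mismatch capacity, that is, of the best rate over all codebooks. Let $q$ be the number of zeros of $\sum_i c_iz^i$ in the unit disc and let $\nu=\min\{q,k-q\}$. For Lebesgue-almost every $c$ and all sufficiently small positive radii, the mismatch capacity is
$$\frac{\log\log P}{\min\{k+1,\,2\nu+2\}}+O(\log\log\log P).$$
The words "almost every" cannot be removed. An upper bound with coefficient $1/2$ holds for every $c$ with $c_0c_k\ne0$ and all positive radii, and it is tight for minimum-phase $c$ when $r_0<|c_0|/2$. Both converses hold already for independent uniform taps. In contrast, for positive radii with $r_0<|c_0|/2$, a decoder that disregards the ISI attains the coefficient $1$ of the channel capacity. The converse uses Sudakov minoration for Bernoulli processes and a count of amplitude profiles.

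## I. Introduction

### A. Summary of prior art

Moshksar [1] considered a Gaussian ISI channel in which only an interval is known for each tap. With Gaussian codebooks and a typicality test built on the distance $\|y-H_cx\|_2$, where $H_c$ is the channel matrix of the interval centres, he obtained a lower bound on the capacity that stops growing beyond a saturation power. He asked whether other codebooks avoid saturation, and what the fundamental limits of mismatched decoding are on time-varying channels with memory.

With an unrestricted decoder, the capacity of regular noncoherent flat fading grows like $\log\log P$ [2]. Koch and Lapidoth [3] proved the same for zero-mean fading with finitely many paths. They used pulses of rapidly increasing amplitude, an idea that goes back to [4].

Much less is known when the decoder is prescribed. Rates of nearest-neighbor decoding under imperfect channel knowledge have been computed for Gaussian codebooks [5], recently also for channels with memory inside a block [6]. Huleihel et al. [7] gave achievable rates for time-invariant ISI channels decoded with a wrong filter. Converses valid for all codebooks are the difficult part of the subject [8]. The general formula of [9] is multi-letter, and the single-letter bounds of [10], [11] concern memoryless channels. We are not aware of an earlier converse that separates nearest-neighbor decoding from optimal decoding on the channel of [1].

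### B. Summary of contributions

We keep the metric of [1], decode to the nearest codeword, and allow every codebook.

Theorem 1 shows that for small radii and a nominal filter without spectral nulls, this decoder supports rates that grow like $\Lambda\log\log P$. The coefficient $\Lambda$ is determined by $k$ and the winding number of the nominal frequency response. Theorem 2, the main result, shows that for positive radii and almost every nominal filter no codebook has a larger coefficient. It also bounds the coefficient by $1/2$ whenever $c_0c_k\ne0$.

Two consequences follow for small positive radii. First, tuning the decoder to the true mean taps forfeits at least half of the capacity at high power, while ignoring the ISI forfeits nothing to first order. Second, two filters with the same magnitude response can have different coefficients. All results are asymptotic in $P$, and they do not replace the bounds of [1] at moderate power.

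Section II states the results and Section III gives examples. Section IV constructs the codes, Section V proves the converse, and Section VI concludes. Three proofs are placed in appendices.

### C. Notations

Logarithms are to base 2 and random quantities are bold. Finite sequences are extended by zeros, $*$ is convolution, and $e_j$ is the unit impulse at time $j$. Intervals of time indices contain integers only. For a sequence $x$ we write
$$|x|_t:=\max_{0\le i\le k}|x_{t-i}|.$$
Throughout,
$$N:=\lceil\log P\rceil,\qquad L_*:=\lceil\sqrt N\rceil .$$
The letter $K$ denotes positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the centres and radii. We first take $P$ large and then let the block length tend to infinity.

## II. System model and summary of results

Let $k\ge1$ and $m=n+k$. A codeword $x\in\mathbb R^n$ produces the output
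$$\boldsymbol y_t=\sum_{i=0}^k\boldsymbol h_{t,i}\,x_{t-i}+\boldsymbol z_t,\qquad 1\le t\le m .$$
The $\boldsymbol z_t$ are independent standard Gaussian variables and $\boldsymbol h_{t,i}\in[c_i-r_i,c_i+r_i]$. The tap array, the noise and the uniformly distributed message are independent. The law of the array is otherwise arbitrary. The average of $\|x\|_2^2$ over the codebook is at most $nP$.

The *nearest-neighbor decoder tuned to* $\hat c\in\mathbb R^{k+1}$ outputs a codeword minimizing $\|\boldsymbol y-\hat c*x\|_2$. Unless stated otherwise, $\hat c=c$. The typicality statistic of [1] equals $x^T\Sigma^{-1}x+\|\boldsymbol y-c*x\|_2^2$, where $\Sigma$ is the input covariance. So [1] applies a threshold to the distance that we minimize.

We consider three suprema of rates achievable with vanishing average probability of error:

- $C^*(P)$, with any decoder, and one code for all tap laws;
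- $C_{\rm nn}(P)$, with the nearest-neighbor decoder, and one code for all tap laws;
- $C^{\rm u}_{\rm nn}(P)$, with the nearest-neighbor decoder, when the taps are independent in $t$ and $i$ and uniform on their intervals.

Clearly $C_{\rm nn}\le C^{\rm u}_{\rm nn}$.

Let $F(z)=\sum_{i=0}^kc_iz^i$. Call $c$ *null-free* if $c_0c_k\ne0$ and $F$ has no zero on the unit circle. In that case let $q$ be the number of zeros of $F$ in the unit disc, with multiplicity. It is the winding number of $F(e^{\sqrt{-1}\,\omega})$ about the origin. We call $c$ *minimum-phase* if $q=0$. Define
$$\nu:=\min\{q,k-q\},\qquad \Lambda:=\frac1{\min\{k+1,\,2\nu+2\}}.$$

**Theorem 1.** *Let $c$ be null-free. If the radii are below a positive threshold depending only on $c$, then*
$$C_{\rm nn}(P)\ge\Lambda\log\log P-O(\log\log\log P).$$
*If $c$ is minimum-phase, it suffices that $r_0<|c_0|/2$.*

*Proof.* See Section IV. ∎

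**Theorem 2.** *Let all radii be positive.*

*(a) For every $c$ with $c_0c_k\ne0$,*
$$C^{\rm u}_{\rm nn}(P)\le\tfrac12\log\log P+O(\log\log\log P).$$

*(b) For every null-free $c$ outside a Lebesgue-null set that does not depend on the radii,*
$$C^{\rm u}_{\rm nn}(P)\le\Lambda\log\log P+O(\log\log\log P).$$
*No null-free $c$ with $\nu=0$ or with $k\le2$ is exceptional.*

*Proof.* See Section V. ∎

The next statement serves as a benchmark. It adapts the result of Koch and Lapidoth [3] to the present model and records which decoder suffices.

**Proposition 1.** *If all radii are positive, then $C^*(P)\le\log\log P+O(1)$. If $r_0<|c_0|/2$, then the nearest-neighbor decoder tuned to $(c_0,0,\dots,0)$ achieves $\log\log P-O(\log\log\log P)$ for all tap laws.*

*Proof.* See Appendix C. ∎

## III. Exploring the bounds in Theorems 1 and 2

The three statements combine as follows.

**Corollary 1.** *For almost every $c$ and all sufficiently small positive radii, both $C_{\rm nn}(P)$ and $C^{\rm u}_{\rm nn}(P)$ equal $\Lambda\log\log P+O(\log\log\log P)$, and $C_{\rm nn}(P)/C^*(P)\to\Lambda$. For every minimum-phase $c$ and all positive radii with $r_0<|c_0|/2$, the same holds with $\Lambda=1/2$.*

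The numerical example of [1] has $c=(1,0.5,0.5)$ and $r_i=0.001$. Both zeros of $F$ have modulus $\sqrt2$. The nearest-neighbor decoder therefore achieves unbounded rates on this channel, and in the limit exactly half of the capacity.

The bounds of [1] depend on $c$ only through the magnitude response, but $\Lambda$ does not. The polynomials $(1+z/2)^2$ and $(1+z/2)(1/2+z)$ have the same modulus on the unit circle. For small positive radii their coefficients are $1/2$ and $1/3$, respectively.

The exceptional set in Theorem 2(b) is not empty. The filter $c=(1,0,3,0,1)$ is null-free with $\Lambda=1/5$, yet for small radii it admits the coefficient $2/9$. See Appendix C.

The mechanism can be described informally. Consider a competitor whose nominal output differs from that of the sent codeword by about $2^u$. It pays about $4^u$ in the metric. In a slot where the multiplicative noise has size $2^\ell\gg2^u$, a discrepancy $\delta$ can earn it $2^\ell|\delta|$. So the two nominal outputs must agree in that slot to within about $2^{2u-\ell}$. A weak pulse can thus carry information only if its response is almost invisible under the stronger pulses. Shortening the response costs $\nu+1$ slots per pulse. Removing the tails that remain limits each pulse to about $\sqrt N$ amplitudes out of $N$. The alternative is to send isolated pulses, at $k+1$ slots each.

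## IV. The code structure

For an integer $1\le T\le N^{2/3}$ let $M=\lfloor N/(8T\log N)\rfloor$ and
$$V_j=\{N^l: jM<l\le(j+1)M\},\qquad 1\le j\le T .$$
Given waveforms $x^{(1)},\dots,x^{(T)}\in\mathbb R^{n_0}$, each ending in $k$ zeros, we use the blocks $x=\sum_jv_jx^{(j)}$ with $v_j\in V_j$. Note that $v_{j+1}\ge Nv_j$ and $v_T\le2^{N/4}$. Put $\phi_j=\hat c*x^{(j)}$. Let $w$ be the noiseless channel output minus $\hat c*x$.

**Lemma 1.** *Suppose that the entries of the waveforms are bounded independently of $P$. Suppose also that there are constants $\kappa>0$ and $\theta<1/2$ such that, for large $P$,*
$$\Big\|\sum_ja_j\phi_j\Big\|_2^2\ge\kappa\sum_ja_j^2,\qquad|\langle w,\phi_j\rangle|\le\theta\kappa v_j \tag{1}$$
*for all real $a_j$, all $j$, all blocks and all admissible taps. Then the decoder tuned to $\hat c$ achieves, for all tap laws, the rate*
$$\frac T{n_0}\Big(\log\frac NT-O(\log\log N)\Big).$$

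*Proof.* For large $P$ every symbol is at most $\sqrt P$ in size. Let $x\ne x'$ be blocks and $\delta=\hat c*(x'-x)$. If $v_j'\ne v_j$, then $|v'_j-v_j|\ge(1-1/N)v_j$. Hence (1) gives, with $\eta=(1-2\theta)/4$ and $N$ large,
$$\langle w,\delta\rangle\le(\tfrac12-\eta)\|\delta\|_2^2,\qquad\|\delta\|_2^2\ge\kappa N^2 .$$
The outputs of consecutive blocks do not overlap, so these inequalities add over blocks. A competitor that differs from the sent codeword in $i$ blocks can win only if $\langle\boldsymbol z,\delta\rangle\ge\eta\|\delta\|_2^2$. This has probability at most $\exp(-i\eta^2\kappa N^2/2)\le M^{-Ti}$, whatever the taps are.

Draw codewords of $J$ independent uniform blocks. The mean of this pairwise bound is at most $(2M^{-T})^J$. The union bound yields a single code for all taps at any rate below $(T\log M-1)/n_0$. ∎

*Proof of Theorem 1.* First take $T=1$, $n_0=k+1$ and $x^{(1)}=e_1$. Then (1) holds with $\kappa=\|c\|_2^2$ if $\sum_ir_i|c_i|<\|c\|_2^2/2$. This gives the coefficient $1/(k+1)$.

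Next, factor $c=c^{\rm in}*c^{\rm out}$ into real filters, where $c^{\rm in}$ carries the $q$ zeros inside the disc and $c^{\rm out}$ the others. The causal inverse $g$ of $c^{\rm out}$ satisfies $|g_l|\le K2^{-\lambda l}$ for some $\lambda>0$.

Let $T=\lceil\sqrt N\log N\rceil$ and $S=\lfloor\lambda\log N\rfloor$, so that $N^{SM}\le2^{\lambda L_*}$. Divide the indices $T,T-1,\dots,1$, in this order, into consecutive groups of size $S$, the last possibly smaller. There are $O(\sqrt N)$ groups. For $j$ in the $i$th group put
$$t_j=(j-1)(q+1)+1,\qquad t'_j=T(q+1)+L_*+i(k+1).$$
Let $x^{(j)}_t=g_{t-t_j}$ for $t_j\le t\le t_j'$, and zero otherwise. The pulses thus start in increasing order of strength and are switched off, in groups, in decreasing order. We may take $n_0=T(q+1)+O(\sqrt N)$.

The response $\phi_j$ consists of a copy of $c^{\rm in}$ on $[t_j,t_j+q]$ and a remainder on $(t'_j,t'_j+k]$ with entries at most $K2^{-\lambda L_*}$. The copies are disjoint from each other and from all remainders. So the first inequality in (1) holds with $\kappa=\|c^{\rm in}\|_2^2$.

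On $[t_j,t_j+q]$ no stronger pulse has started, and the weaker pulses have total amplitude $O(v_j/N)$. On $(t_j',t_j'+k]$ the earlier groups no longer affect the output. The remaining pulses have total amplitude at most $2N^{SM}v_j$, and their waveforms are at most $K2^{-\lambda L_*}$ there. Hence $|w_t|\le Kv_j$ on this interval. Altogether,
$$|\langle w,\phi_j\rangle|\le\Big(\sum_{l=0}^q|c^{\rm in}_l|\sum_{i=0}^lr_i|g_{l-i}|+o(1)\Big)v_j .$$
So (1) holds if the double sum is less than $\|c^{\rm in}\|_2^2/2$. For $q=0$ this condition reads $r_0<|c_0|/2$. Lemma 1 now gives the rate $\frac{\log N}{2q+2}-O(\log\log N)$.

Finally, reading inputs and outputs backwards reverses the order of the centres and radii, preserves distances, and replaces $q$ by $k-q$. The best of the three coefficients is $\Lambda$. ∎

## V. Converse analysis

In this section all radii are positive, $c_0c_k\ne0$, and the taps are independent and uniform.

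### A. Level profiles

The *level* of a codeword $x$ at time $t\in[1,m]$ is
$$\ell_t=\lceil\log\max\{1,|x|_t\}\rceil,$$
and $\ell=(\ell_t)$ is its *profile*.

Given $x$, the coordinates of $\boldsymbol\xi=\boldsymbol y-c*x$ are independent and symmetric. If $\ell_t\ge1$, one summand of $\boldsymbol\xi_t$ is uniform on an interval of length at least $2^{\ell_t}\min_ir_i$. If $\ell_t=0$, we use the Gaussian summand. In both cases,
$$\text{the density of }\boldsymbol\xi_t\text{ is at most }K2^{-\ell_t},\qquad\mathbb E[\boldsymbol y_t^2]\le K4^{\ell_t}.\tag{2}$$

Take a sequence of codes with vanishing error probability. For large $n$, at least half of the codewords have error probability at most $1/64$ and satisfy $\|x\|_2^2\le4nP$. For these, $\sum_t4^{\ell_t}\le KmP$. Their levels are therefore bounded by some integer $U=O(\log(mP))$, and Jensen's inequality gives
$$\sum_t\ell_t\le mN.\tag{3}$$
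There are at most $(m+1)^{U+1}=2^{o(n)}$ empirical distributions of levels. Let $\mathcal C$ consist of the retained codewords with the most frequent one. The rate is unchanged in the limit.

**Lemma 2.** *For any decoder, at most $2^{Km}$ codewords of $\mathcal C$ share a profile.*

*Proof.* By (2) and Markov's inequality, each such codeword puts probability at least $1/2$ on the part of its decoding region inside the ellipsoid $\sum_t4^{-\ell_t}y_t^2\le Km$. By (2), this part has volume at least $2^{-Km}\prod_t2^{\ell_t}$. The parts are disjoint, and the ellipsoid has volume at most $2^{Km}\prod_t2^{\ell_t}$. ∎

### B. What the decoder forces on the codebook

The next proposition makes the informal argument of Section III precise for an arbitrary codebook. It is the only place where the form of the decoder is used.

**Proposition 2.** *Under nearest-neighbor decoding there are a subcode $\mathcal C'\subset\mathcal C$ with $|\mathcal C'|\ge2^{-Km}|\mathcal C|$ and a set $\mathcal E\subset[1,m]$ with $|\mathcal E|\le Km/N$, with the following properties. Distinct codewords of $\mathcal C'$ have distinct profiles. Moreover, let $x,x'\in\mathcal C'$ and an integer $u\in[0,U]$ satisfy $\max\{\ell_t,u\}=\max\{\ell'_t,u\}$ for all $t$. Then $d=2^{-u}(x-x')$ obeys, for every $j\in[1,m]\setminus\mathcal E$,*
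$$|(c*d)_j|\le2N\,2^{u-\ell_j}\quad\text{if }\ell_j>u,\tag{4}$$
$$|d_j|\le2N\quad\text{if }c\text{ is null-free}.\tag{5}$$

*Proof.* See Appendix A. ∎

### C. Filters that tolerate erasures

Let $f=(f_0,\dots,f_p)$ with $p\ge1$ and $f_0f_p\ne0$. We say that $f$ *tolerates $\sigma$ erasures* if there is a constant $K$ such that the following holds for all integers $a<b$, all $\epsilon>0$ and all real sequences $v$:

> If $|v_j|\le\epsilon$ on $(a-p,a]\cup(b-p,b]$, and $|(f*v)_j|\le\epsilon$ for all but at most $\sigma$ indices $j\in(a,b]$, then $|v_j|\le2^{K(b-a)}\epsilon$ on $(a-p,b]$.

This property is invariant under time reversal.

**Lemma 3.** *(a) Every such $f$ tolerates one erasure. (b) Almost every $c$ is null-free and has the property that each real factor of degree $p\ge1$, including $c$ itself, tolerates $p$ erasures. (c) Every null-free $c$ with $k=2$ and $q=1$ has this property.*

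*Proof.* See Appendix B. ∎

**Proposition 3.** *Suppose that $c$ tolerates $\sigma\ge1$ erasures. Let either $\sigma'=0$, or let $1\le\sigma'\le\sigma$, where $c$ is null-free and both $c^{\rm in}$ and $c^{\rm out}$ have positive degree and tolerate $\sigma'$ erasures. Then*
$$\frac1m\log|\mathcal C'|\le\frac{\log N}{\min\{\sigma+1,\,2\sigma'+2\}}+O(\log\log N).\tag{6}$$

Theorem 2(a) is the case $(\sigma,\sigma')=(1,0)$, which also covers every filter with $\nu=0$. Theorem 2(b) is the case $(\sigma,\sigma')=(k,\nu)$.

To prove Proposition 3, we give each profile a binary description whose length per symbol is at most the right side of (6). We then show that distinct codewords of $\mathcal C'$ have distinct descriptions.

### D. Describing a profile

Let $A,A'\ge2$ be integers, chosen in Section V-E depending only on $c$. Put
$$W_i=A^i\lceil\log N\rceil,\qquad W=W_{\sigma'+1},\qquad G=A'W .$$
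Take $P$ so large that $k\le W$ and $W+2k\le L_*$.

*Kinds of positions.* Let $I(t,\Delta)$ be the largest interval in $[1,m]$ that contains $t$ and on which $\ell_j\ge\ell_t-\Delta$. Write $I(t,G)=(a(t),b(t))$ and define
$$\mathcal N(t)=\{j\in I(t,G):|j-t|\le W,\ \ell_j\le\ell_t+G\}.$$
Call $t$ a *floor* position if $t-a(t)>W_0$ and $b(t)-t>W_0$. Any other position is *crowded* if $|\mathcal N(t)|\ge\sigma'+1$, and *lonely* otherwise. Since $t\in\mathcal N(t)$, there are no lonely positions when $\sigma'=0$.

*The tree.* We use the Cartesian tree [12] of the profile. Its root is the leftmost minimizer of $\ell$ on $[1,m]$, and the construction is repeated on the intervals to the left and right of the root. Let $I(t)$ be the interval formed by $t$ and its descendants. Let $\gamma_t\ge0$ be $\ell_t$ minus the level of the parent of $t$, with $\gamma_t=\ell_t$ at the root. Each $\ell_j$ is the sum of the $\gamma_t$ on the path from the root to $j$. So (3) gives
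$$\sum_t\gamma_t|I(t)|\le mN.\tag{7}$$

*Clusters.* We partition the nodes into clusters $J$, each with a scale $L_J$, starting from the root. The root begins a cluster called the *trunk*, of scale $L_*$. A node $t$ whose parent lies in $J$ joins $J$ if $|I(t)|>L_*$ or $\gamma_t\le2GL_J$. Otherwise $t$ is the *top* of a new cluster, of scale $|I(t)|$.

All nodes with $|I(t)|>L_*$ lie in the trunk, and scales do not increase along descending paths. In particular, the top $t$ of a cluster $J$ other than the trunk has $\gamma_t>2GL_J$. A cluster is *large* if it is the trunk or has at least $\sigma+1$ nodes. Otherwise it is *small*.

**Lemma 4.** *Let $t\in J$ and $0\le\Delta\le GL_J$. Then $I(t,\Delta)=I(\rho)$ for some $\rho\in J$, and every $j\in I(t,\Delta)$ with $\ell_j\le\ell_t+\Delta$ belongs to $J$. In particular, $\mathcal N(t)\subset J$.*

*Proof.* The positions adjacent to $I(t,\Delta)$ are lower than every position in it. So the recursive construction does not split this interval before reaching it, and it equals $I(\rho)$ for some node $\rho$. All increments $\gamma$ on the paths from $\rho$ down to $t$ and to $j$ are at most $2\Delta\le2GL_J$. The first path therefore cannot enter $J$ from outside, so $\rho\in J$. The second cannot leave $J$. ∎

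In each large cluster $J$, choose a maximal family of crowded positions with pairwise disjoint sets $\mathcal N(t)$. Call them *leaders*, and let $p_J$ be their number. By Lemma 4,
$$p_J\le|J|/(\sigma'+1).\tag{8}$$

We use the following form of Golomb's code [13]. Given $S\ge1$, an integer $j\ge0$ has a prefix encoding of at most $\log S+j/S+2$ bits. The description has four parts.

**Part 1: structure.** Record the tree, which has at most $4^m$ possible shapes, the clusters, the kind of each position, and the leaders. For each $t$, record the parity of $\ell_t$ and the numbers $\min\{t-a(t),W+1\}$ and $\min\{b(t)-t,W+1\}$. For each $t$ in a small cluster $J$, record the node $\rho\in J$ with $I(\rho)=I(t,GL_J)$. This takes $O(m\log\log N)$ bits.

**Part 2: rare and floor positions.** Let $\mathcal D$ be the set of positions within distance $L_*$ of $\mathcal E\cup\{0,m+1\}$. Then $|\mathcal D|\le Km/\sqrt N$ for large $n$. Record the levels on $\mathcal D$ using $S=N$. By (3), this takes $O(m)$ bits.

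Next, cut $[1,m]$ into blocks of length $W_0$ and record the minimum level of each, again using $S=N$ and $O(m)$ bits. A floor position is at most $G$ above the minimum of its block. So all floor levels can be recorded with $O(m\log\log N)$ further bits.

**Part 3: coarse levels.** Going down the tree, record $\lfloor\ell_t/L_J\rfloor$ for every node $t$ of every large cluster $J$.

If $t$ is in the trunk, or is not the top of its cluster, encode the increment over the parent's value using $S=G$. At the root the parent's value is taken as $0$. The increment is at most $\gamma_t/L_J+1$, which is at most $2G+1$ unless $|I(t)|>L_*$. By (7), the sum of $\gamma_t/L_*$ over the latter nodes is at most $m$. These nodes therefore cost $O(m\log\log N)$ bits in all.

Now let $t$ be the top of a large cluster $J$ other than the trunk. Let $t^*$ be its nearest ancestor in a large cluster, say $J^*$, and put $\gamma^*_J=\ell_t-\ell_{t^*}$. The path from $t^*$ to $t$ leaves $J^*$, so $\gamma_J^*\ge L_{J^*}$. The already recorded number $\hat\ell=L_{J^*}\lfloor\ell_{t^*}/L_{J^*}\rfloor$ thus satisfies $0\le\ell_t-\hat\ell\le2\gamma_J^*$. Encode $\lfloor\ell_t/L_J\rfloor-\lfloor\hat\ell/L_J\rfloor$ using $S=(L_*/L_J)^2$. The cost is at most
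$$2\log(L_*/L_J)+2\gamma_J^*L_J/N+3 .$$
Fix a position $j$. For the tops $t$ with $j\in I(t)$, the segments from $t^*$ to $t$ have no edges in common and lie on the path from the root to $j$. So their $\gamma_J^*$ sum to at most $\ell_j$. Summing over $j$ gives $\sum_J\gamma^*_JL_J\le mN$. The last two terms of the cost therefore total $O(m)$.

**Part 4: crowded positions in large clusters.** For each leader in $J$, record its level modulo $L_J$, using at most $\log L_J+1$ bits. For any other crowded $t\in J$, maximality gives a leader $t'$ with $\mathcal N(t)\cap\mathcal N(t')\ne\emptyset$. Then $|t-t'|\le2W$ and $|\ell_t-\ell_{t'}|\le2G$. Record these two differences, using $O(\log\log N)$ bits.

Apart from $O(m\log\log N)$ bits, a large cluster $J$ costs
$$2\log(L_*/L_J)+p_J\log L_J\le\max\{2,p_J\}\log L_*,$$
and the trunk costs only $p_J\log L_*$. Use (8), together with $|J|\ge\sigma+1$ for large clusters other than the trunk. In both cases the cost is at most
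$$|J|\max\Big\{\frac2{\sigma+1},\frac1{\sigma'+1}\Big\}\log L_* .$$
Since $\log L_*\le\frac12\log N+1$, the total length is at most $m$ times the right side of (6).

### E. The description determines the codeword

Suppose that distinct $x,x'\in\mathcal C'$ have the same description. Their profiles differ. Let $u$ be the largest value of $\max\{\ell_t,\ell_t'\}$ over the positions where they differ. Exchanging the codewords if necessary, choose $t$ with $\ell_t=u>\ell'_t$.

Proposition 2 applies to $d=2^{-u}(x-x')$. The parities agree, so $\ell'_t\le u-2$. Therefore
$$|d|_t>\tfrac14.\tag{9}$$
The description does not determine the level at $t$. Hence $t\notin\mathcal D$, and $t$ either lies in a small cluster or is lonely. All positions within distance $L_*$ of $t$ lie in $[1,m]\setminus\mathcal E$. For such a position $j$, the definition of levels and (4) give
$$\ell_j<\ell_t-\Delta\ \text{ and }\ \ell_j'<\ell_t'-\Delta\ \Longrightarrow\ |d|_j\le2^{1-\Delta},\tag{10}$$
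$$\ell_j>u+\Delta\ \Longrightarrow\ |(c*d)_j|\le2N2^{-\Delta}.\tag{11}$$
In the rest of this subsection $K$ does not depend on $A$ or $A'$.

*Case 1: $t$ lies in a small cluster $J$.* Put $\Delta=GL_J$. By Part 1, the interval $I(t,\Delta)=(a,b)$ is the same for both codewords. By Lemma 4 it has at most $L_J\le L_*$ elements. So (10) applies at $a$ and at $b$. Also by Lemma 4, (11) applies at all but at most $|J|\le\sigma$ positions of $(a,b)$. Since $c$ tolerates $\sigma$ erasures on $(a,b-1]$,
$$|d|_t\le2^{KL_J}\cdot2N2^{-GL_J}.$$
For large $A'$ this contradicts (9).

*Case 2: $t$ is lonely.* Then $\sigma'\ge1$. The tree plays no role in this case, and the hypotheses are invariant under time reversal. So we may assume that $a=a(t)$ satisfies $t-a\le W_0$. By Part 1, $a$ is the same for both codewords.

Put $\epsilon=2N2^{-G}$. Then $|d|_a\le\epsilon$. Moreover, $|(c*d)_j|\le\epsilon$ for all $j\in(a,b(t))$ with $j\le t+W$, except for the at most $\sigma'$ elements of $\mathcal N(t)$.

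If $b(t)\le t+W$, then $b(t)$ is also common to both codewords. As in Case 1 we get $|d|_t\le2^{KW}\epsilon$, which contradicts (9) for large $A'$.

Suppose that $b(t)>t+W$. One of the intervals $(t+W_i,t+W_{i+1}]$, $0\le i\le\sigma'$, avoids $\mathcal N(t)$. Fix such an $i$. Let $v=c^{\rm out}*d$, so that $c^{\rm in}*v=c*d$. By (5), $|v_j|\le KN$ for $|j-t|\le W$.

Solve $c^{\rm in}*v=c*d$ backwards through the chosen interval. The characteristic roots of this recursion are the zeros of $c^{\rm in}$, which lie inside the unit disc. Hence, for some $\lambda>0$ depending only on $c$,
$$|v_j|\le K\big(N2^{-\lambda(A-1)W_i}+\epsilon\big)\qquad\text{on }(t+W_i-q,\ t+W_i].$$
Also $|v_j|\le K\epsilon$ on $(a-q,a]$, because $|d|_a\le\epsilon$.

Now use the tolerance of $c^{\rm in}$ on $(a,t+W_i]$, an interval of length at most $2W_i$, to bound $v$ on $(a,t]$. Then solve $c^{\rm out}*d=v$ forwards from $a$ to $t$. The result is
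$$|d|_t\le2^{KW_i}\big(N2^{-\lambda(A-1)W_i}+2N2^{-A'W}\big).$$
Since $N\le2^{W_i}$, we can choose $A$ so that the first term is below $1/8$. We then choose $A'$ so that the second is too. This contradicts (9).

The descriptions are therefore distinct. This proves Proposition 3 and Theorem 2. ∎

## VI. Summary and concluding remarks

For almost every nominal filter and small positive radii, we found the leading term of the mismatch capacity of nearest-neighbor decoding on the channel of [1]. Saturation is not forced by the Euclidean metric. However, tuning that metric to the interval centres reduces the coefficient of $\log\log P$ from $1$ to $1/\min\{k+1,2\nu+2\}$.

The converse uses little about uniform taps. It needs only that the coordinates of $\boldsymbol\xi$ be independent and symmetric and satisfy (2).

Three questions are left open: the term of order $\log\log\log P$, the coefficient for large radii, and the coefficient for exceptional filters and filters with spectral nulls. The example in Appendix C suggests that the last of these depends on which sparse polynomials are multiples of $F$.

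## Appendix A: Proof of Proposition 2

Let $\boldsymbol\varepsilon$ be a vector of independent uniform signs. Let $B_1$ and $B_2$ be the unit balls of the $\ell_1$ and $\ell_2$ norms. We use two published results.

**Sudakov minoration for Bernoulli processes** (Talagrand; see [14, Theorem 4.15]). *There is an absolute constant $K$ such that every finite set $\mathcal T\subset\mathbb R^j$ with $\mathbb E\max_{\tau\in\mathcal T}\langle\boldsymbol\varepsilon,\tau\rangle\le\beta$ is covered, for every $\epsilon>0$, by at most $\exp(K\beta^2/\epsilon^2)$ translates of $K\beta B_1+\epsilon B_2$.*

This form also follows from [15, Theorem 1.1] and the Gaussian Sudakov inequality. Minoration was used for a different converse, on relay channels, in [16].

**Khintchine–Kahane inequality** [17]. *For vectors $a_t$ in a normed space, $\mathbb E\|\sum_t\boldsymbol\varepsilon_ta_t\|^2\le2\big(\mathbb E\|\sum_t\boldsymbol\varepsilon_ta_t\|\big)^2$.*

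Write $s=c*x$. The *diameter* of a set of codewords means the Euclidean diameter of the corresponding vectors $s$.

**Lemma 5.** *Let $\mathcal T\subset\mathcal C$ have diameter at most $D$, and let $x\in\mathcal T$ have profile $\ell$. For every $\mathcal H\subset[1,m]$,*
$$\mathbb E\max_{x'\in\mathcal T}\Big|\sum_{t\in\mathcal H}\boldsymbol\varepsilon_t2^{\ell_t}(s'_t-s_t)\Big|\le KD^2 .$$

*Proof.* Put $\Phi(v)=\max_{x'\in\mathcal T}|\langle v,s'-s\rangle|$ and $\Psi(v)=\mathbb E\,\Phi((\boldsymbol\varepsilon_tv_t)_t)$. The function $\Psi$ is a seminorm and is even in each coordinate. It is therefore nondecreasing in each $|v_t|$.

Correct decoding of $x$ implies $\langle\boldsymbol\xi,s'-s\rangle\le D^2/2$ for all $x'\in\mathcal T$. By symmetry, $\Pr(\Phi(\boldsymbol\xi)>D^2/2)\le1/32$.

Given the moduli of its coordinates, $\boldsymbol\xi$ has independent uniform signs. Suppose the moduli are such that $\Psi(\boldsymbol\xi)>D^2$. The Khintchine–Kahane and Paley–Zygmund inequalities then give $\Phi(\boldsymbol\xi)>D^2/2$ with conditional probability at least $1/8$. So the event $\mathcal G=\{\Psi(\boldsymbol\xi)\le D^2\}$ has probability at least $3/4$.

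By Jensen's inequality, the vector $v_t=\mathbb E[|\boldsymbol\xi_t|1_{\mathcal G}]$ satisfies $\Psi(v)\le D^2$. By (2), $|\boldsymbol\xi_t|\ge2^{\ell_t}/K$ with probability at least $1/2$, so $v_t\ge2^{\ell_t}/(4K)$. Monotonicity of $\Psi$ finishes the proof. ∎

Define
$$\mu_u=\sum_t2^{-|\ell_t-u|}.$$
This number is the same for all codewords of $\mathcal C$. We have $\mu_{u+1}\le2\mu_u$ and $\sum_u\mu_u\le3m$. For every codeword,
$$\sum_{t:\,\ell_t\le u}s_t^2\le\|c\|_1^2\,4^u\mu_u.\tag{12}$$

Let $K_0=16+4\|c\|_1^2$. We construct successively finer partitions $\mathcal P_{U+1},\mathcal P_U,\dots,\mathcal P_0$ of $\mathcal C$ such that each cell of $\mathcal P_u$ has squared diameter at most $K_04^u\mu_u$. By (12), we may start with $\mathcal P_{U+1}=\{\mathcal C\}$.

*First split.* Given $\mathcal P_{u+1}$, split each cell according to the vector $(\max\{\ell_t,u\})_t$. Let $\mathcal T$ be a resulting part. Its members share the set $\mathcal H=\{t:\ell_t>u\}$ and the levels on $\mathcal H$. Its squared diameter is at most $8K_04^u\mu_u$.

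*Second split.* Put $\tau(x)=(2^{\ell_t-2u}s_t)_{t\in\mathcal H}$. Lemma 5 gives
$$\mathbb E\max_{x\in\mathcal T}\langle\boldsymbol\varepsilon,\tau(x)\rangle\le K\mu_u .$$
Apply the minoration with $\epsilon=\sqrt{\mu_u}$. It splits $\mathcal T$ into at most $2^{K\mu_u}$ pieces, on each of which
$$\tau(x)=\hat\tau+\tau'(x)+\tau''(x),\qquad\|\tau'\|_1\le K_1\mu_u,\qquad\|\tau''\|_2^2\le\mu_u.\tag{13}$$
Here $\hat\tau$ is common to the piece and $K_1\ge1$ is a constant.

*Third split.* Let $\iota_t$ be $K_12^{u-\ell_t}\tau'_t$ rounded towards zero. Split each piece according to the integer vector $\iota$. Since $\sum_t2^{\ell_t-u}|\iota_t|\le K_1^2\mu_u$, the number of possible vectors is at most
$$2^{K_1^2\mu_u}\prod_{t\in\mathcal H}\sum_{i\in\mathbb Z}2^{-|i|2^{\ell_t-u}}\le2^{K_1^2\mu_u}\prod_{t\in\mathcal H}\big(1+2\cdot2^{u-\ell_t}\big)\le2^{K\mu_u}.$$
The resulting sets are the cells of $\mathcal P_u$.

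To bound their diameter, put $\omega_t=2^{u-\ell_t}\tau'_t-\iota_t/K_1$. Then $|\omega_t|\le\min\{1/K_1,|\tau'_t|\}$, so $\|\omega\|_2^2\le\mu_u$. For $t\in\mathcal H$,
$$2^{-u}s_t=\big(2^{u-\ell_t}\hat\tau_t+\iota_t/K_1\big)+\omega_t+2^{u-\ell_t}\tau''_t,$$
and the bracket is constant on a cell. So $\mathcal H$ contributes at most $16\cdot4^u\mu_u$ to the squared diameter. By (12), the other positions contribute at most $4\|c\|_1^24^u\mu_u$. This completes the induction, with the same $K_0$.

*Labels.* Number the at most $2^{K\mu_u}$ cells into which each $\mathcal T$ was split. Every codeword then receives one number for each $u$. There are at most $2^{K\sum_u\mu_u}\le2^{Km}$ such label sequences. By downward induction, two codewords with the same label sequence and the same vector $(\max\{\ell_t,u\})_t$ lie in the same cell of $\mathcal P_u$.

*Exceptional positions.* For each codeword $x$ and each $u\in[0,U]$, mark the positions $t\in\mathcal H$ with $|\tau'_t+\tau''_t|>N$. By (13), there are at most $K\mu_u/N$ of them.

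If $c$ is null-free, fix also a member $\hat x$ of each cell of $\mathcal P_u$, and mark the positions with $|x_t-\hat x_t|>N2^u$. Parseval's identity gives
$$\|x-\hat x\|_2^2\le K\|c*(x-\hat x)\|_2^2\le K4^u\mu_u,$$
so there are at most $K\mu_u/N^2$ of these. In total, each codeword has at most $Km/N$ marked positions.

Keep the codewords with the most frequent pair of label sequence and marked set, and call that set $\mathcal E$. Then keep one codeword per profile. By Lemma 2, at least $2^{-Km}|\mathcal C|$ codewords remain. Two of them that satisfy the hypothesis of Proposition 2 share a cell of $\mathcal P_u$, hence share $\hat\tau$ and $\hat x$. The triangle inequality gives (4) and (5). ∎

## Appendix B: Proof of Lemma 3

*Part (a).* Let $j$ be the erased index. The equations indexed by $(a,j)$, solved forwards, determine $v$ up to index $j-1$. Those indexed by $(j,b]$, solved backwards, determine $v$ down to index $j+1-p\le j$. Each step multiplies the bound by at most a constant.

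*Reduction of (b) and (c) to determinants.* Call a tuple $(\zeta_1,\dots,\zeta_p)$ of nonzero complex numbers *good* if, for some $K$,
$$\big|\det(\zeta_i^{\,j_l})_{i,l=1}^p\big|\ge2^{-KL}\qquad\text{whenever }1\le j_1<\dots<j_p\le L .$$
We claim that a filter $f$ whose zeros form a good tuple tolerates $p$ erasures.

Let $L=b-a$. We may assume $L>p$, since otherwise there is nothing to prove. Let $\tilde v$ be $v$ restricted to $(a,b-p]$, and put $\tilde s=f*\tilde v$. Then $\tilde s$ is supported on $(a,b]$, and $|\tilde s_j|\le K\epsilon$ outside a set of exactly $p$ indices of that interval.

Each zero of $f$ gives an equation $\sum_j\tilde s_j\zeta_i^{\,j-a}=0$. By goodness, Cramer's rule bounds the remaining $p$ entries of $\tilde s$ by $2^{KL}\epsilon$. Solving $f*\tilde v=\tilde s$ forwards proves the claim.

*Part (c).* Two nonzero numbers of different moduli form a good pair, because the determinant has modulus $|\zeta_1\zeta_2|^{j_1}|\zeta_2^{j_2-j_1}-\zeta_1^{j_2-j_1}|$. The linear factors are covered by (a).

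*Part (b).* We use the following result.

**Turán–Nazarov inequality** [18]. *Let $Q(\theta)=\sum_{l=1}^ja_le^{\lambda_l\theta}$ with complex $a_l,\lambda_l$. For a real interval $I$ and a subset $E\subset I$ of positive measure,*
$$\sup_I|Q|\le e^{|I|\max_l|\operatorname{Re}\lambda_l|}\Big(\frac{K|I|}{|E|}\Big)^{j-1}\sup_E|Q|,$$
*where $K$ is an absolute constant.*

Fix a good tuple, possibly empty. Adjoin to it either one real number $\pm e^\theta$, or a pair $\varrho e^{\pm\sqrt{-1}\,\theta}$ with $\varrho>0$ fixed. Let $p$ be the new length. Let $Q(\theta)$ be one of the new determinants, with exponents at most $L$. We show that $\sup_I|Q|\ge2^{-KL}$ on a suitable interval $I$.

- In the real case, let $I$ be any compact interval of positive length. Then $Q$ is a polynomial in $e^\theta$ of degree at most $L$, with $p$ terms whose coefficients have modulus at least $2^{-KL}$. Lagrange interpolation at $L+1$ equally spaced values of $e^\theta$ bounds the coefficients by $2^{KL}\sup_I|Q|$.
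- In the complex case, let $I=[0,2\pi]$. Laplace expansion along the two new rows shows that $Q$ is a trigonometric polynomial with at most $p^2$ terms. The frequency $j_p-j_1$ arises from a single minor, and its coefficient has modulus at least $2^{-KL}$. Fourier coefficients are bounded by $\sup_I|Q|$.

The Turán–Nazarov inequality now gives a constant $K'$ such that $\{\theta\in I:|Q(\theta)|\le2^{-K'L}\}$ has measure at most $K2^{-L}$. There are at most $L^p$ determinants for each $L$. By the Borel–Cantelli lemma, almost every $\theta$ lies in only finitely many of these sets. Moreover, each $Q$ vanishes only on a null set. So the enlarged tuple is good for almost every $\theta$.

Parametrize polynomials with simple nonzero roots by the leading coefficient, the real zeros, and the moduli and arguments of the conjugate pairs. By induction and Fubini's theorem, for almost all parameters every conjugation-closed subset of the zeros is good and no zero has modulus one. The map from parameters to $c$ is smooth, so it sends null sets to null sets. Polynomials with $c_0c_k=0$ or a multiple zero also form a null set. This proves (b). ∎

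## Appendix C: Proof of Proposition 1 and the exceptional example

*Upper bound.* Section V-A applies to any decoder and does not use $c_0c_k\ne0$. At most $\binom{mN+m}{m}\le(e(N+1))^m$ profiles satisfy (3). Lemma 2 then gives $C^*(P)\le\log N+O(1)$.

*Lower bound.* We use the pulse train of [3]. Take $\hat c=(c_0,0,\dots,0)$, $T=\lceil\log N\rceil$, $n_0=T+k$ and $x^{(j)}=e_j$. Then $\phi_j=c_0e_j$, and
$$|w_j|\le r_0v_j+\sum_{i=1}^k(|c_i|+r_i)v_{j-i}\le\big(r_0+O(1/N)\big)v_j,$$
where $v_l=0$ for $l\le0$. So (1) holds with $\kappa=c_0^2$ when $r_0<|c_0|/2$. Lemma 1 gives the rate $\log N-O(\log\log N)$. ∎

*The example.* Let $c=(1,0,3,0,1)$. The zeros satisfy $z^2=(-3\pm\sqrt5)/2$, so $k=4$, $q=2$ and $\Lambda=1/5$. Take $T=2$, $n_0=9$ and
$$x^{(1)}=(1,0,-3,0,8,0,0,0,0),\qquad x^{(2)}=e_2 .$$
Then $\phi_1=(1,0,0,0,0,0,21,0,8)$. The stronger pulse affects only the outputs at times $2,\dots,6$, where $\phi_1$ vanishes. Hence (1) holds with $\kappa=11$ for small radii, and Lemma 1 gives the coefficient $2/9>1/5$.
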